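\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\DID}{\mathrm{DID}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\1}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\allowdisplaybreaks

\begin{document}

\title{Identification and Inference in Event Studies with Endogenous Timing and Autoregressive Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
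\maketitle

\begin{abstract}
Event studies usually require that treatment timing not respond to outcome shocks. This paper removes that requirement from the short dynamic panel model of Botosaru and Liu (2025), in which unit-level effects are autoregressive in event time. Adoption may depend in any way on past shocks, the fixed effect, and the unit's initial gains, though not on current or future shocks. Time effects and cohort-average effect paths are unrestricted. Suppose that the shocks are independent with zero-free characteristic functions, that no autoregression has a root at one, and that the effect process has order at most $p$ and a nonzero last coefficient. With five pre-treatment periods, $4p+2$ treated periods, and some untreated units, group-time average effects are point identified for \emph{every} adoption rule. No instrument relevance or completeness condition is needed. The adoption hazard is also identified, as is the joint distribution of potential outcomes for the treated outside the last $2p+1$ periods. Identification can fail when effects have a unit root. For the AR(1) model with identically distributed shocks and bounded moments, I construct confidence sets that are valid uniformly over adoption rules. Their total length is of order $\min\{N^{-1/4},1/(\kappa\sqrt N)\}$, where $\kappa$ measures the strength of selection. With Gaussian shocks, a closed-form estimator has worst-case error of order $(\log N)^{-1/2}$. Lower bounds for a single adoption date show that both rates are sharp.
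\end{abstract}

\newpage

\section{Introduction}

An event study compares units that adopt a treatment with units that have not yet done so. The comparison is causal when the date of adoption is unrelated to the shocks that move the outcome. Many treatments, however, are adopted because of those shocks. Workers enter training after their earnings fall (Ashenfelter, 1978), firms restructure after bad years, and governments assist regions in distress. The decision also reflects what the unit knows about its long-run prospects and its gain from treatment.

Botosaru and Liu (2025) bring outcome dynamics and unit-level effect paths into this design. With $G_i$ the adoption date, their leading specification is
\[
Y_{it}=\rho_YY_{i,t-1}+\alpha_i+\gamma_t+\1\{t\ge G_i\}\,\delta_{i,t-G_i}+U_{it},
\qquad
\delta_{ij}=\rho_\delta\delta_{i,j-1}+\varepsilon_{ij}.
\]
They use the second equation to reduce dimension. For identification they assume that timing is strictly exogenous with respect to $U_{it}$, which excludes the examples above. Dropping this assumption looks costly. When a predetermined regressor has a heterogeneous coefficient, even the mean coefficient is generally not identified in a short panel (Chamberlain, 2022; Lee, 2026).

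This paper shows that the autoregression for the effects, together with independence of the shocks, can take the place of exogenous timing. I let adoption at date $t$ depend on anything the unit knows at $t-1$. I also add free cohort-by-horizon intercepts to the effect equation, so that the average effects are unrestricted. The autoregression then governs only a unit's deviation from its cohort mean.

The main result, Theorem \ref{thm:id}, is that group-time average effects are point identified under every such adoption rule. It needs independent shocks with zero-free characteristic functions, no autoregressive root at one, some untreated units, five pre-treatment periods, and six treated periods in the AR(1) case. Shock distributions are unknown, and they may change over time if the first cohort's last autoregressive coefficient is nonzero. The theorem has no exceptional set of adoption rules. It covers rules that leave the two groups with identical pre-treatment distributions, where pre-trend tests have no power and lagged outcomes are irrelevant as instruments.

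The argument has three parts. First, adoption is absorbing, so shocks that arrive afterwards are free of selection. Filtering the treated outcomes therefore gives a noisy measurement of $\alpha_i$, up to an unknown constant. Second, this measurement reveals the distribution of the last pre-adoption shock among adopters, up to location. The next untreated outcome does the same for non-adopters. Third, the two distributions must mix back into the population distribution of the shock, and only one pair of locations achieves this. The distance between the locations is the bias of difference-in-differences. A variance decomposition gives its square, and one value of a characteristic function gives its sign.

Estimation behaves in an unusual way. In the AR(1) model with identically distributed shocks and bounded moments, Theorem \ref{thm:cs} gives confidence sets that are valid uniformly over adoption rules. Their total length is of order $N^{-1/4}$ at worst, and $N^{-1/2}$ when selection at each adoption date is bounded away from zero. Stronger selection thus makes the problem easier. Point estimation is harder, because the sign of a small bias is difficult to learn. With Gaussian shocks, the worst-case rate is $(\log N)^{-1/2}$ (Theorem \ref{thm:point}). Both rates have matching lower bounds for a single adoption date.

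Endogenous timing can also reveal more than exogenous timing does. If the initial gain is a permanent trait, past shocks move adoption without moving the gain. When every type of unit can be pushed into treatment by some shock history, the distribution of gains is identified for the whole population, including units that are never treated (Proposition \ref{prop:pop}).

\paragraph{Related literature.}
Ghanem, Sant'Anna, and W\"uthrich (2022) show how restrictive parallel trends is when selection depends on time-varying unobservables. Several recent papers respond with dynamic models. Botosaru and Liu (2026) allow homogeneous feedback to covariates, but keep the adoption date in the initial information set. Tang (2026) allows unit-specific persistence, which I do not, but timing cannot respond to transitory shocks. Marx, Tamer, and Tang (2026) allow selection on fixed effects and past shocks. They identify the effect on the first-time treated by an instrumental variable regression, under a mean independence restriction between the effects and those latent variables. Ban, Chen, and K\'edagni (2026) treat special cases of selection on past outcomes under a relevance condition. Zhang (2026) allows nonparametric dynamics and uses a long pre-treatment panel. Hu and Shum (2012) and Ishimaru (2026) use outcomes as repeated measurements of latent heterogeneity, an approach that accommodates nonlinear models but relies on completeness-type conditions. To my knowledge, no earlier result identifies unrestricted group-time effects in a short panel under all rules that select jointly on past shocks, fixed effects, and initial gains.

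Several ingredients have precedents. Ashenfelter and Card (1985) combine a covariance model for earnings with a specific participation rule. Heckman and Robb (1985) use covariance stationarity, or restrictions on the marginal error distribution, to identify a common training effect. The variance equation below is a quadratic moment condition of the kind studied by Ahn and Schmidt (1995). The filter is a quasi-difference, as in Holtz-Eakin, Newey, and Rosen (1988), and the deconvolution follows Kotlarski (1967) and Arellano and Bonhomme (2012). Fourier arguments for two-component location mixtures appear in Bordes, Mottelet, and Vandekerkhove (2006), in a different model with symmetric components. Singular information in selection models and $N^{-1/4}$ rates are studied by Lee and Chesher (1986) and Rotnitzky, Cox, Bottai, and Robins (2000).

Section \ref{sec:model} presents the model and the identification theorem. Section \ref{sec:est} develops estimation and the sharp rates. Section \ref{sec:ext} gives extensions and a test, and Section \ref{sec:con} concludes. Proofs are in Appendix \ref{sec:proofs}.

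\section{Model and identification}\label{sec:model}

\subsection{Importance of endogenous timing}\label{sec:toy}

Selection on shocks can bias an event study without leaving any trace in the pre-treatment data. Let $Y_t=\alpha+U_t$ for $t\ge1$, where $Y_0,\alpha,U_1,U_2,\dots$ are independent standard normal. A program with no effect opens at date $5$. A worker enrolls if her earnings record understates her ability, that is, if
\[
\alpha-\E[\alpha\mid Y_0,\dots,Y_4]>0 .
\]
The left side is $\mathcal N(0,1/5)$ and is independent of $(Y_0,\dots,Y_4)$. The two groups therefore have the same distribution of pre-treatment histories. From date $5$ on, their mean outcomes differ by $2\sqrt{2/(5\pi)}\approx0.71$. Difference-in-differences with any baseline, and matching on any lagged outcomes, report this gap as a permanent effect.

Second moments show that something is wrong. The shock $U_4$ has variance $1$ in the population and $1-2/(5\pi)\approx0.87$ within each group. The shortfall is one quarter of the squared bias. The rest of this section turns that observation into a general result.

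\subsection{Dynamic panel with endogenous treatment timing}

Units are i.i.d., and I drop the unit index. The data are $Y_{0:T}=(Y_0,\dots,Y_T)$ and the adoption date $G$, with $G=\infty$ for units that are not treated in the sample. For $t=1,\dots,T$,
\begin{equation}\label{eq:Y}
Y_t=\rho_YY_{t-1}+\alpha+\gamma_t+\1\{t\ge G\}\,\delta_{t-G}+U_t,\qquad\gamma_1=0 .
\end{equation}
The untreated path $Y_t(\infty)$ starts at $Y_0$ and solves \eqref{eq:Y} without the treatment term. Effects are studied up to a date $\bar T\le T$. Let $\G=\{g\le\bar T:\P(G=g)>0\}$ be nonempty, with first element $t_0$ and last element $t_1$. In cohort $g\in\G$,
\begin{equation}\label{eq:AR}
\delta_j=c_{gj}+\sum_{k=1}^{p_g}\rho_{gk}\,\delta_{j-k}+\varepsilon_j,\qquad p_g\le j\le T-g .
\end{equation}
The intercepts, coefficients, and orders $p_g\in\{1,\dots,p\}$ are unknown. Only the bound $p$ is known. The average direct and total effects are
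\[
\tau(g,t)=\E[\delta_{t-g}\mid G=g],\qquad
\ATT(g,t)=\E[Y_t-Y_t(\infty)\mid G=g]=\sum_{s=g}^t\rho_Y^{t-s}\tau(g,s).
\]
Because the $c_{gj}$ are free, these arrays are unrestricted, as in Callaway and Sant'Anna (2021).

\begin{assumption}[Model]\label{as:model}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item There is a filtration $(\F_t)$ such that $(Y_0,\alpha)$ is $\F_0$-measurable, $U_t$ is $\F_t$-measurable and independent of $\F_{t-1}$, and $\{G=t\}\in\F_{t-1}$.
\item Given $G=g\in\G$, the vector $(Y_0,\alpha,U_{1:g-1},\delta_{0:p_g-1})$ and the variables $U_g,\dots,U_T$, $\varepsilon_{p_g},\dots,\varepsilon_{T-g}$ are mutually independent.
\end{enumerate}
\end{assumption}

\begin{remark}[Selection]
The information set $\F_{t-1}$ may include private signals, costs, and the initial effects that adoption would bring. Those effects may themselves depend on $\alpha$ and on past shocks. The decision rule may be deterministic, forward looking, non-Markov, and different across units. The model excludes foresight about the innovations and effects that precede adoption.
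\end{remark}

\subsection{Identification}

\begin{assumption}[Distributions]\label{as:dist}
The variables $Y_0,\alpha,U_t,\delta_j$ have finite variances. The shocks $U_t$, and the $\varepsilon_j$ given $G=g\in\G$, have mean zero and characteristic functions with no real zeros. Also $\sigma_t^2=\Var(U_t)>0$.
\end{assumption}

The $\varepsilon_j$ may be degenerate, so effects that are homogeneous within cohorts are covered. No condition is placed on the characteristic functions of $\alpha$ or of the initial effects.

\begin{assumption}[Dynamics and design]\label{as:design}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\rho_Y\ne1$, and $\sum_k\rho_{gk}\ne1$ for each $g\in\G$.
\item $t_0\ge5$, $T\ge t_1+4p+1$, and $\P(G>\bar T)>0$.
\item The researcher maintains one of the following: (i) the first cohort's last coefficient $\rho_{t_0,p_{t_0}}$ is nonzero; (ii) the $U_t$ are identically distributed.
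\end{enumerate}
\end{assumption}

Condition (a) permits oscillating and explosive effects, and permanent average effects. It excludes a unit-specific effect component that stays exactly constant, since that component acts like a second fixed effect. For $p=1$ and one adoption date, the panel lengths in (b) are met by $t_0=5$ and $T=10$, the values used by Botosaru and Liu (2025). Adoption may continue after $\bar T$.

Write $X_t=Y_t-\rho_YY_{t-1}$. For $g\in\G$, define the adoption rate and the \emph{dip} by
\[
h_g=\P(G=g\mid G\ge g),\qquad d_g=\E[U_{g-1}\mid G=g]-\E[U_{g-1}\mid G>g],
\]
and set $h_t=d_t=0$ for other $t\le\bar T$. The chained difference-in-differences with not-yet-treated controls is
\[
\DID(g,t)=\sum_{s=g}^t\big(\E[\Delta X_s\mid G=g]-\E[\Delta X_s\mid G>s]\big).
\]
The dip is a difference in the means of an unobserved variable. The next lemma recovers it from distributions whose means have been removed.

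\begin{lemma}[Recovering the dip]\label{lem:dip}
Let $U$ have mean zero, finite variance, and a characteristic function $\phi$ with no real zeros. Let $D$ be binary and arbitrarily dependent on $U$, with $h=\P(D=1)\in(0,1)$. Let $v_k$ and $\chi_k$ be the variance and characteristic function of $U-\E[U\mid D=k]$ given $D=k$. Then $d=\E[U\mid D=1]-\E[U\mid D=0]$ satisfies
\begin{equation}\label{eq:size}
d^2=\frac{\Var(U)-hv_1-(1-h)v_0}{h(1-h)} .
\end{equation}
If $d\ne0$, then at the frequency $\omega=\pi/|d|$,
\begin{equation}\label{eq:sign}
\operatorname{Im}\frac{(1-h)\chi_0(\omega)-h\chi_1(\omega)}{\phi(\omega)}=\sgn(d)\sin(\pi h).
\end{equation}
Hence $(h,\phi,\chi_0,\chi_1)$ determines $d$.
\end{lemma}

A \emph{structure} consists of the parameters and the joint law of all latent variables. An object is \emph{identified} if it has the same value in any two structures that satisfy the assumptions and generate the same law of $(Y_{0:T},G)$.

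\begin{theorem}[Identification for every adoption rule]\label{thm:id}
Under Assumptions \ref{as:model}--\ref{as:design}, the following are identified for each $g\in\G$.
\begin{enumerate}[label=(\alph*)]
\item The parameters $\rho_Y$, $\gamma_{1:\bar T}$, and $d_g$, and the effects $\tau(g,t)$ and $\ATT(g,t)$ for $g\le t\le\bar T$. They satisfy
\begin{equation}\label{eq:att}
\tau(g,t)=\DID(g,t)+d_g+\sum_{s=g+1}^th_sd_s .
\end{equation}
\item The joint law of $\big(\alpha,\delta_{0:t-g},Y_{0:t},Y_{0:t}(\infty)\big)$ given $G=g$, for $g\le t\le\min\{\bar T,T-2p-1\}$.
\item The adoption hazard $\P(G=g\mid G\ge g,Y_{0:g-1},\alpha)$.
\end{enumerate}
\end{theorem}

For intuition, take an AR(1) with known coefficient $\rho_\delta$, and define on $\{G\ge g\}$
\begin{equation}\label{eq:R}
R_g=\begin{cases}X_{g-1}-\dfrac{X_{g+1}-\rho_\delta X_g}{1-\rho_\delta},&G=g,\\[2ex]X_{g-1}-X_g,&G>g.\end{cases}
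\end{equation}
Both $\alpha$ and $\delta_0$ cancel. In each group, $R_g$ equals $U_{g-1}$ plus an unknown constant plus shocks that arrive after the decision. Deconvolution gives $\chi_0$ and $\chi_1$. The event $\{G\ge g\}$ is settled before $U_{g-1}$ is drawn, so on that event $U_{g-1}$ has its population law. Lemma \ref{lem:dip} then applies.

The coefficients in \eqref{eq:AR} need not be identified, for example when effects are homogeneous. The proof handles this by comparing two candidate structures through the product of their autoregressive polynomials. That product is a valid filter under both. This step is what removes the need for a rank condition.

The restriction on the roots of the effect process cannot be dropped.

\begin{proposition}[Unit root]\label{prop:unit}
For any $t_0\ge5$ and $T=\bar T\ge t_0+5$, there is a family of observationally equivalent structures with $p=1$, $\G=\{t_0\}$, and $\rho_{t_0,1}=1$ over which $\ATT(t_0,t_0)$ fills a nondegenerate interval. These structures have i.i.d.\ Gaussian $U_t$ and satisfy all other parts of Assumptions \ref{as:model}--\ref{as:design}.
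\end{proposition}

\section{Estimation and asymptotics}\label{sec:est}

\subsection{Two-step estimation}

For estimation I return to a common AR(1) for the effects. The intercepts $c_{gj}$, the time effects, and the adoption rule remain free.

\begin{assumption}[Estimation]\label{as:est}
Fix $T$, $\bar T$, $\G$, and a constant $M$. The class $\mathcal P$ consists of the structures that satisfy Assumptions \ref{as:model}--\ref{as:design}, with $p=1$ and version (c)(ii), and the following.
\begin{enumerate}[label=(\alph*)]
\item $\rho_{g1}=\rho_\delta$, $\Var(U_t)=\sigma_U^2$, and $\Var(\varepsilon_j\mid G=g)=\sigma_\varepsilon^2$ for all $g\in\G$, $t$, and $j$.
\item $|\rho_Y|$, $|\rho_\delta|$, $\sigma_U^2$, $\sigma_\varepsilon^2$, and $\max_t\E Y_t^6$ are at most $M$.
\item $|1-\rho_Y|$, $|1-\rho_\delta|$, $\sigma_U^2$, $\sigma_\varepsilon^2$, $\P(G>\bar T)$, and $\min_{g\in\G}\P(G=g)$ are at least $1/M$.
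\end{enumerate}
The subclass $\mathcal P_{\mathcal N}$ has Gaussian $U_t$ and, within each cohort, Gaussian $\varepsilon_j$.
\end{assumption}

The common parameters have closed forms. For a series $W_0,\dots,W_3$, write $V_j=\Var(\Delta W_j)$ and $C_{jk}=\Cov(\Delta W_j,\Delta W_k)$, and set
\begin{equation}\label{eq:rho}
\rho=\frac{C_{12}C_{13}+(V_2-V_1)(C_{23}-C_{12})}{C_{12}^2+(V_2-V_1)^2},\qquad\sigma^2=\rho V_1-C_{12}.
\end{equation}
Lemma \ref{lem:unif} shows that $W=Y_{0:3}$ gives $(\rho_Y,\sigma_U^2)$, and that $W=\delta_{0:3}$ in cohort $t_0$ gives $(\rho_\delta,\sigma_\varepsilon^2)$. The moments of $\Delta\delta_j$ are obtained from those of $\Delta X_{t_0+j}$ in that cohort, by subtracting $2\sigma_U^2$ from each variance and adding $\sigma_U^2$ to each first-order covariance.

Fix $g\in\G$, and let subscripts $1$ and $0$ denote conditioning on $G=g$ and $G>g$. The post-decision noise in \eqref{eq:R} has variance
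\[
\varsigma_1^2=\frac{(1+\rho_\delta^2)\sigma_U^2+\sigma_\varepsilon^2}{(1-\rho_\delta)^2}\quad\text{or}\quad\varsigma_0^2=\sigma_U^2 .
\]
Define $z_g=\E_1Y_{0:g-2}-\E_0Y_{0:g-2}$ and
\begin{align*}
Q_g&=\frac{\sigma_U^2-h_g[\Var_1(R_g)-\varsigma_1^2]-(1-h_g)[\Var_0(R_g)-\varsigma_0^2]}{h_g(1-h_g)},\\
K_g&=-\frac{h_g\Cov_1(R_g,Y_{0:g-2})+(1-h_g)\Cov_0(R_g,Y_{0:g-2})}{h_g(1-h_g)} .
\end{align*}
Then
\begin{equation}\label{eq:mom}
d_g^2=Q_g,\qquad d_gz_g=K_g .
\end{equation}
The first equation is \eqref{eq:size}. The second follows from $\Cov(U_{g-1},Y_{0:g-2}\mid G\ge g)=0$ and the law of total covariance. It uses lagged outcomes as instruments, in the manner of Arellano and Bond (1991), and is uninformative when $z_g=0$.

Let the target $\psi$ be any one of the $\ATT(g,t)$ in Theorem \ref{thm:id}(a). By \eqref{eq:att},
\[
\psi=\ell_0+\sum_{s\in\G}\ell_sd_s,
\]
where the coefficients $\ell$ are known polynomials in $\rho_Y$, the $h_s$, and the $\DID$ terms. Collect $\ell$ and all $(Q_s,z_s,K_s)$ in a vector $\beta\in\mathbb R^n$.

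\begin{algo}[Estimator and confidence set]\label{alg}\leavevmode

\noindent\textbf{Step 1: Reduced form.} Replace population moments by sample moments to obtain the common parameters, $\widehat\beta$, and delta-method estimates $\widehat s_l$ of the asymptotic standard deviations of $\sqrt N\widehat\beta_l$. For a level $a\in(0,1)$ and any fixed $\epsilon>0$, let
\[
\mathcal B_N=\Big\{b:\ \sqrt N\,|b_l-\widehat\beta_l|\le\Phi^{-1}\big(1-\tfrac a{2n}\big)(\widehat s_l+\epsilon)\text{ for all }l\Big\}.
\]

\noindent\textbf{Step 2: Dips.}
\begin{enumerate}
\item The confidence set $\mathcal C_N$ consists of all numbers $\ell_0+\sum_s\ell_sx_s$ such that $(\ell,Q,z,K)\in\mathcal B_N$, with $x_s^2=Q_s$ and $x_sz_s=K_s$ for every $s\in\G$.
\item For a point estimate under Gaussian shocks, set $\widehat d_g=0$ if $\widehat Q_g\le0$. Otherwise let $\widehat\omega=\pi\widehat Q_g^{-1/2}$. Let $\widehat\chi_k$ be $\exp(\widehat\varsigma_k^2\widehat\omega^2/2)$ times the empirical characteristic function at $\widehat\omega$ of the demeaned $\widehat R_g$ in group $k$. Set
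\[
\widehat d_g=\widehat Q_g^{1/2}\,\sgn\operatorname{Im}\big[(1-\widehat h_g)\widehat\chi_0-\widehat h_g\widehat\chi_1\big],\qquad
\widehat\psi=\widehat\ell_0+\sum_{s\in\G}\widehat\ell_s\widehat d_s .
\]
\end{enumerate}
\end{algo}

Neither step estimates the adoption rule or uses a bandwidth. The constant $\epsilon$ only guards against degenerate variances.

\subsection{Rate optimality for confidence sets}

Measure the strength of selection by $\kappa(P)=\min_{g\in\G}(|d_g|+\|z_g\|)$, and let
\[
r_N(\kappa)=\min\Big\{N^{-1/4},\ \frac1{\kappa\sqrt N}\Big\}.
\]
Write $|\mathcal C|$ for the Lebesgue measure of a set.

\begin{theorem}[Confidence sets]\label{thm:cs}
Under Assumption \ref{as:est}:
\begin{enumerate}[label=(\alph*)]
\item $\liminf_N\inf_{P\in\mathcal P}P(\psi\in\mathcal C_N)\ge1-a$.
\item $\lim_{L\to\infty}\limsup_N\sup_{P\in\mathcal P}P\big(|\mathcal C_N|>L\,r_N(\kappa(P))\big)=0$.
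\item Let $\G=\{t_0\}$, and let $M$ be large enough. There are $c,\bar\kappa>0$ and structures $P_\kappa\in\mathcal P_{\mathcal N}$ with $\kappa(P_\kappa)=\kappa$ for $0\le\kappa\le\bar\kappa$, such that any confidence sets $\mathcal C_N'$ satisfying (a) obey
\[
\liminf_N\inf_{0\le\kappa\le\bar\kappa}P_\kappa\big(|\mathcal C_N'|\ge c\,r_N(\kappa)\big)\ge\frac{1-a}4 .
\]
\end{enumerate}
\end{theorem}

With arbitrarily weak instruments alone, valid confidence sets must sometimes be unbounded (Dufour, 1997). Here the quadratic equation in \eqref{eq:mom} cannot become weak, because its leading coefficient is one. The structure $P_0$ in part (c) assigns treatment by a fair coin. A researcher who does not know that assignment was random therefore faces the slowest rate in that case.

\subsection{Rate optimality for point estimation}

Theorem \ref{thm:cs} controls total length. The set may have separate pieces corresponding to the two signs of a dip. The next result shows why this is necessary.

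\begin{theorem}[Point estimation]\label{thm:point}
Under Assumption \ref{as:est}:
\begin{enumerate}[label=(\alph*)]
\item For each fixed $P\in\mathcal P_{\mathcal N}$, $\widehat\psi-\psi=O_P(N^{-1/4})$. If $d_g\ne0$ for all $g\in\G$, then $\sqrt N(\widehat\psi-\psi)$ has a centered normal limit.
\item For some $C<\infty$, $\sup_{P\in\mathcal P_{\mathcal N}}P\big(|\widehat\psi-\psi|>C/\sqrt{\log N}\big)\to0$.
\item Let $\G=\{t_0\}$, and let $M$ be large enough. For some $c>0$,
\[
\liminf_N\inf_{\widetilde\psi}\sup_{P\in\mathcal P_{\mathcal N}}P\big(|\widetilde\psi-\psi|>c/\sqrt{\log N}\big)\ge\tfrac12,
\]
where the infimum is over all estimators.
\end{enumerate}
\end{theorem}

The sign of a dip $d$ is read at frequency $\pi/|d|$, where the Gaussian characteristic function equals $\exp\{-\pi^2\sigma_U^2/(2d^2)\}$. This signal falls below sampling error when $|d|$ is a small multiple of $(\log N)^{-1/2}$. Part (c) constructs adoption rules for which no other feature of the data helps.

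\section{Extensions and tests}\label{sec:ext}

\subsection{Extensions}

First, consider the population distribution of gains. As in Botosaru and Liu (2025), let $\delta_0$ be a trait that every unit has, whether or not it adopts. Write $\Lambda=(Y_0,\alpha,\delta_0)$, with law $\Pi$, and define
\[
q(\Lambda,u)=\P(G\le t_1\mid\Lambda,U_{1:t_1-1}=u),\qquad\bar q(\Lambda)=\operatorname*{ess\,sup}_uq(\Lambda,u).
\]

\begin{proposition}[Population gains]\label{prop:pop}
Add to Assumptions \ref{as:model}--\ref{as:design} that $\delta_0$ is $\F_0$-measurable. Then the measure $\Pi_*=\bar q\,\Pi$ is identified, and $\Pi_*\le\Pi$. If its mass is one, which means that $\bar q=1$ almost surely, then $\Pi$ and $q$ are identified.
\end{proposition}

The condition holds, for instance, if $U_{t_0-1}$ is unbounded below and the hazard at $t_0$ is logistic in $f(\Lambda)-bY_{t_0-1}$, for any function $f$ and any $b>0$. This is identification at infinity (Heckman, 1990; Heckman and Navarro, 2007), with unobserved shocks in place of observed instruments. Since the mass of $\Pi_*$ is identified, the population distribution of the data shows whether the condition holds. Under strictly exogenous timing, $q$ does not depend on $u$, and $\Pi_*$ describes only the treated.

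Second, independence of the shocks excludes unit-specific volatility. With one adoption date, giving it up costs at most one sign.

\begin{proposition}[Martingale difference shocks]\label{prop:mds}
Let $G\in\{t_0,\infty\}$, $D=\1\{G=t_0\}$, and $\bar T=T$. Keep \eqref{eq:Y}--\eqref{eq:AR}, Assumption \ref{as:design}(a,b), the measurability conditions in Assumption \ref{as:model}(a), and finite variances with $\sigma_t^2>0$. Assume only that $U_t$ and $D\varepsilon_{t-t_0}$ are $\F_t$-measurable with mean zero given $\F_{t-1}$. Then the identified set for the path $(\ATT(t_0,t))_{t\ge t_0}$ has at most two elements. It has one if $\E[X_s\mid D=1]\ne\E[X_s\mid D=0]$ for some $s<t_0$.
\end{proposition}

Third, the empirical Bayes formula of Botosaru and Liu (2025) has a counterpart under endogenous timing. Let $P\in\mathcal P_{\mathcal N}$ and $\lambda=(\alpha,\delta_0)'$. Given $G=g$, we have $X_{g:T}=b_g+W\lambda+\check U$. The matrix $W$ has rows $(1,\rho_\delta^j)$ and rank two, and $\check U\sim\mathcal N(0,\Sigma)$ is independent of $(\lambda,Y_{0:g-1})$. The constant $b_g$ is identified because $\E[\lambda\mid G=g]$ is. The generalized least squares estimate $\widehat\lambda$ equals $\lambda$ plus Gaussian noise with variance $\Sigma_V=(W'\Sigma^{-1}W)^{-1}$. Its residual is independent of $(\lambda,\widehat\lambda,Y_{0:g-1})$. Tweedie's formula (Efron, 2011) therefore gives
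\[
\E[\lambda\mid Y_{0:T},G=g]=\widehat\lambda+\Sigma_V\nabla_{\widehat\lambda}\log f(\widehat\lambda\mid Y_{0:g-1},G=g),
\]
where $f$ is the conditional density of $\widehat\lambda$. Pre-treatment outcomes now enter through the conditioning set. I do not study the risk of a feasible version.

\subsection{Tests}

By \eqref{eq:att}, $\DID(g,t)=\tau(g,t)$ for all $(g,t)$ if and only if every $d_g$ is zero. This hypothesis can be tested directly, since $Q_g=d_g^2$. Reject $d_g=0$ when $\sqrt N\widehat Q_g>\Phi^{-1}(1-a)(\widehat s+\epsilon)$, where $a<1/2$ and $\widehat s$ is the Step 1 estimate for $\widehat Q_g$. By Lemma \ref{lem:unif}, the asymptotic size over $\mathcal P$ is at most $a$, and power tends to one whenever $N^{1/4}|d_g|\to\infty$. This includes selection of the kind in Section \ref{sec:toy}, which no comparison of pre-treatment outcomes can detect.

\section{Conclusion}\label{sec:con}

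A time-series model for unit-level effects has identifying power in its own right. With independent shocks, no root at one, and the remaining conditions of Theorem \ref{thm:id}, it identifies average and distributional effects however adoption responds to the past. The cost of leaving the adoption rule unspecified appears in the convergence rates, which are sharp for the AR(1) model with one adoption date. The analysis keeps a common $\rho_Y$, an additive fixed effect, and no anticipation. The finite-sample performance of the procedures remains to be studied.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Ahn, S. C., and P. Schmidt (1995): ``Efficient Estimation of Models for Dynamic Panel Data,'' \emph{Journal of Econometrics}, 68, 5--27.
\item Arellano, M., and S. Bond (1991): ``Some Tests of Specification for Panel Data,'' \emph{Review of Economic Studies}, 58, 277--297.
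\item Arellano, M., and S. Bonhomme (2012): ``Identifying Distributional Characteristics in Random Coefficients Panel Data Models,'' \emph{Review of Economic Studies}, 79, 987--1020.
\item Ashenfelter, O. (1978): ``Estimating the Effect of Training Programs on Earnings,'' \emph{Review of Economics and Statistics}, 60, 47--57.
\item Ashenfelter, O., and D. Card (1985): ``Using the Longitudinal Structure of Earnings to Estimate the Effect of Training Programs,'' \emph{Review of Economics and Statistics}, 67, 648--660.
\item Ban, K., Z. Chen, and D. K\'edagni (2026): ``Difference-in-Differences Models in the Presence of Time-Varying Mediators and Lagged Outcomes,'' arXiv:2608.18375.
\item Bordes, L., S. Mottelet, and P. Vandekerkhove (2006): ``Semiparametric Estimation of a Two-Component Mixture Model,'' \emph{Annals of Statistics}, 34, 1204--1232.
\item Botosaru, I., and L. Liu (2025): ``Time-Varying Heterogeneous Treatment Effects in Event Studies,'' arXiv:2509.13698.
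\item Botosaru, I., and L. Liu (2026): ``Event Studies with Feedback,'' arXiv:2601.05493.
\item Callaway, B., and P. H. C. Sant'Anna (2021): ``Difference-in-Differences with Multiple Time Periods,'' \emph{Journal of Econometrics}, 225, 200--230.
\item Chamberlain, G. (2022): ``Feedback in Panel Data Models,'' \emph{Journal of Econometrics}, 226, 4--20.
\item Dufour, J.-M. (1997): ``Some Impossibility Theorems in Econometrics with Applications to Structural and Dynamic Models,'' \emph{Econometrica}, 65, 1365--1387.
\item Efron, B. (2011): ``Tweedie's Formula and Selection Bias,'' \emph{Journal of the American Statistical Association}, 106, 1602--1614.
\item Evdokimov, K., and H. White (2012): ``Some Extensions of a Lemma of Kotlarski,'' \emph{Econometric Theory}, 28, 925--932.
\item Ghanem, D., P. H. C. Sant'Anna, and K. W\"uthrich (2022): ``Selection and Parallel Trends,'' arXiv:2203.09001.
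\item Heckman, J. J. (1990): ``Varieties of Selection Bias,'' \emph{American Economic Review}, 80(2), 313--318.
\item Heckman, J. J., and S. Navarro (2007): ``Dynamic Discrete Choice and Dynamic Treatment Effects,'' \emph{Journal of Econometrics}, 136, 341--396.
\item Heckman, J. J., and R. Robb (1985): ``Alternative Methods for Evaluating the Impact of Interventions,'' in \emph{Longitudinal Analysis of Labor Market Data}, Cambridge University Press.
\item Holtz-Eakin, D., W. Newey, and H. S. Rosen (1988): ``Estimating Vector Autoregressions with Panel Data,'' \emph{Econometrica}, 56, 1371--1395.
\item Hu, Y., and M. Shum (2012): ``Nonparametric Identification of Dynamic Models with Unobserved State Variables,'' \emph{Journal of Econometrics}, 171, 32--44.
\item Ishimaru, S. (2026): ``Estimating Treatment Effects in Panel Data Without Parallel Trends,'' arXiv:2601.08281.
\item Kotlarski, I. (1967): ``On Characterizing the Gamma and the Normal Distribution,'' \emph{Pacific Journal of Mathematics}, 20, 69--76.
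\item Lee, L.-F., and A. Chesher (1986): ``Specification Testing When Score Test Statistics Are Identically Zero,'' \emph{Journal of Econometrics}, 31, 121--149.
\item Lee, W. (2026): ``Identification and Estimation of Dynamic Random Coefficient Models,'' arXiv:2505.01600.
\item Marx, P., E. Tamer, and X. Tang (2026): ``Heterogeneous Treatment Effects via Dynamic Panel Data Methods,'' arXiv:2410.19060.
\item Pratt, J. W. (1961): ``Length of Confidence Intervals,'' \emph{Journal of the American Statistical Association}, 56, 549--567.
\item Rotnitzky, A., D. R. Cox, M. Bottai, and J. Robins (2000): ``Likelihood-Based Inference with Singular Information Matrix,'' \emph{Bernoulli}, 6, 243--284.
\item Tang, X. (2026): ``Heterogeneous Dynamics and Treatment Effects in Staggered Designs without Parallel Trends,'' arXiv:2612.49313.
\item Zhang, W. (2026): ``Causal Inference under Dynamic Selection and Latent Heterogeneity,'' arXiv:2609.17170.
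\end{list}
\endgroup

\clearpage
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}\label{sec:proofs}

\subsection{Identification}

The following form of Kotlarski's lemma places no condition on the characteristic function of the common component; see also Evdokimov and White (2012).

\begin{lemma}\label{lem:kot}
Let $M_k=A+e_k+b_k$ for $k=1,2$, where the $b_k$ are constants and $A,e_1,e_2$ are independent and integrable. Suppose that $e_1$ and $e_2$ have mean zero and zero-free characteristic functions. Then
\[
\E e^{\ii\omega e_1}=\exp\int_0^\omega\frac{\ii\,\E[(M_1-\E M_1)e^{\ii r(M_1-M_2)}]}{\E e^{\ii r(M_1-M_2)}}\,dr .
\]
\end{lemma}

\begin{proof}
The denominator is nonzero. By independence, $A-\E A$ contributes nothing to the numerator, and the factors involving $e_2,b_1,b_2$ cancel. The integrand is therefore $\ii\E[e_1e^{\ii re_1}]/\E e^{\ii re_1}$, the logarithmic derivative of the characteristic function of $e_1$.
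\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dip}]
Since $\E U=0$, the two conditional means are $(1-h)d$ and $-hd$. The law of total variance gives \eqref{eq:size}. For every $\omega$,
\[
\phi(\omega)=e^{-\ii\omega hd}\big[(1-h)\chi_0(\omega)+he^{\ii\omega d}\chi_1(\omega)\big].
\]
At $\omega=\pi/|d|$ we have $e^{\ii\omega d}=-1$, so the ratio in \eqref{eq:sign} equals $e^{\ii\pi h\sgn(d)}$. Finally, $\sin(\pi h)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Take two structures that generate the same law of the data, and mark the second with an asterisk. Call an object \emph{common} if it is the same in both. Let $\phi_t$ be the characteristic function of $U_t$.

\medskip\noindent\textbf{Step 1: Outcome persistence.}
No unit is treated before date $5$. For $2\le t\le4$,
\[
\Delta Y_t=\rho_Y\Delta Y_{t-1}+\Delta\gamma_t+U_t-U_{t-1}.
\]
Let $V_t=\Var(\Delta Y_t)$ and $C_{st}=\Cov(\Delta Y_s,\Delta Y_t)$. The shock $U_t$ is uncorrelated with the past, and $\Cov(\Delta Y_t,U_t)=\sigma_t^2$. Hence $V_1\ge\sigma_1^2>0$ and
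\begin{equation}\label{eq:cov}
\begin{gathered}
C_{13}=\rho_YC_{12},\qquad C_{24}=\rho_YC_{23},\qquad C_{t,t+1}=\rho_YV_t-\sigma_t^2\quad(t=1,2),\\
V_2=\rho_YC_{12}+\sigma_2^2+(1-\rho_Y)\sigma_1^2 .
\end{gathered}
\end{equation}
If $C_{12}$ or $C_{23}$ is nonzero, one of the first two equations determines $\rho_Y$. Otherwise $\sigma_t^2=\rho_YV_t$ for $t=1,2$, and the last equation becomes $(1-\rho_Y)(V_2-\rho_YV_1)=0$. Then $\rho_Y=V_2/V_1$.

Thus $\rho_Y$ is common, and $X_t$ is the same function of the data in both structures. For $1\le t<t_0$ we have $X_t=\alpha+\gamma_t+U_t$. Lemma \ref{lem:kot}, applied to two such dates, shows that $\phi_t$ is common for $t<t_0$.

\medskip\noindent\textbf{Step 2: A filter valid in both structures.}
Fix $g\in\G$ and condition on $G=g$. Assign the date $t$ to $U_t$ and the date $g+j$ to $\varepsilon_j$. By Assumption \ref{as:model}(a), $U_t$ keeps its unconditional law for $t\ge g$. Let $\mathsf S$ be the forward shift and let $r_g(x)=x^{p_g}-\sum_k\rho_{gk}x^{p_g-k}$. Equation \eqref{eq:AR} says that $r_g(\mathsf S)\delta_j=c_{g,j+p_g}+\varepsilon_{j+p_g}$ for $0\le j\le T-g-p_g$. Define
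\[
w_g(x)=\frac{r_g(x)\,r_g^*(x)}{r_g(1)\,r_g^*(1)},\qquad B_t=w_g(\mathsf S)X_t\quad(g\le t\le T-2p).
\]
The polynomial $w_g$ has degree at most $2p$, satisfies $w_g(1)=1$, and is divisible by both $r_g$ and $r_g^*$. In each structure, therefore,
\begin{equation}\label{eq:B}
B_t=\alpha+b_t+e_t .
\end{equation}
Here $b_t$ is a constant, and $e_t$ equals $w_g(0)U_t$ plus a linear combination of shocks dated $t+1,\dots,t+2p$. Every linear combination of shocks dated $g$ or later has mean zero and a zero-free characteristic function.

Because $T-2p>g+2p$, the variables $\alpha$, $e_g$, and $e_{T-2p}$ are independent. Lemma \ref{lem:kot}, applied to $(B_g,B_{T-2p})$ in both orders, shows that the laws of $e_g$ and $e_{T-2p}$ are common.

\medskip\noindent\textbf{Step 3: Later shock distributions.}
I claim that $\phi_t$ is common for $t_0\le t\le T-2p-1$. Under Assumption \ref{as:design}(c)(ii), this follows from Step 1. Under (c)(i), work in cohort $g=t_0$, where $w_g(0)\ne0$. By \eqref{eq:B},
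\[
\frac{B_t-B_{t+1}}{w_g(0)}=\text{constant}+U_t-\xi_t,
\]
where $\xi_t$ is a linear combination of shocks dated after $t$. Let $A=\alpha+\delta_{t-g}$. It depends only on $\alpha$, the initial effects, and the $\varepsilon_j$ dated at most $t$. So $A$, $U_t$, and $\xi_t$ are independent. Up to constants, the observable variables $X_t$ and $X_t-(B_t-B_{t+1})/w_g(0)$ equal $A+U_t$ and $A+\xi_t$. Lemma \ref{lem:kot} proves the claim.

\medskip\noindent\textbf{Step 4: The dips.}
Fix $g\in\G$, condition on $\{G\ge g\}$, and put $D=\1\{G=g\}$. The conditioning event lies in $\F_{g-2}$, so $U_{g-1}$ still has mean zero and characteristic function $\phi_{g-1}$. Also $0<h_g<1$. Up to constants,
\[
X_{g-1}-B_g=U_{g-1}-e_g\quad\text{if }D=1,\qquad X_{g-1}-X_g=U_{g-1}-U_g\quad\text{if }D=0 .
\]
Given $D=1$, $e_g$ is independent of $U_{g-1}$ by Assumption \ref{as:model}(b). Given $D=0$, $U_g$ is independent of $U_{g-1}$ and has characteristic function $\phi_g$, because $\{G>g\}\in\F_{g-1}$.

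Center each left side within its group, and divide its characteristic function by that of $-e_g$ or $-U_g$. The divisors are common and zero-free, and the quotients are $\chi_1$ and $\chi_0$. Thus $(h_g,\phi_{g-1},\chi_0,\chi_1)$ is common. By Lemma \ref{lem:dip}, so is $d_g$.

\medskip\noindent\textbf{Step 5: Average effects.}
For $2\le t\le\bar T$, we have $\E[U_t\mid G>t]=0$ and $\E[U_{t-1}\mid G>t]=-h_td_t$. Hence
\[
\Delta\gamma_t=\E[\Delta X_t\mid G>t]-h_td_t,
\]
and $\gamma_{1:\bar T}$ is common. Since $\E[U_{g-1}\mid G=g]=(1-h_g)d_g$,
\[
\E[X_t-X_{g-1}\mid G=g]=\gamma_t-\gamma_{g-1}+\tau(g,t)-(1-h_g)d_g .
\]
The two displays give \eqref{eq:att} and part (a).

\medskip\noindent\textbf{Step 6: Distributions.}
Condition on $G=g$. The mean of $\alpha$ is $\E[X_{g-1}\mid G=g]-\gamma_{g-1}-(1-h_g)d_g$, which is common. So the constant $b_{T-2p}$ in \eqref{eq:B} is common. For $t$ as in part (b),
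\[
\big(Y_{0:g-1},\ X_{g:t}-\gamma_{g:t},\ B_{T-2p}-b_{T-2p}\big)
=\big(Y_{0:g-1},\ \alpha+\delta_{0:t-g},\ \alpha\big)+\big(0,\ U_{g:t},\ e_{T-2p}\big).
\]
Since $t<T-2p$, the last vector has independent components and is independent of the vector before it. Its characteristic function is common and zero-free. By division, the law of $(Y_{0:g-1},\alpha,\delta_{0:t-g})$ is common. Both potential outcome paths are common functions of this vector and the independent shocks $U_{g:t}$. This proves (b).

Given $G>g$, we have $(Y_{0:g-1},X_g-\gamma_g)=(Y_{0:g-1},\alpha)+(0,U_g)$, with independent summands. So the law of $(Y_{0:g-1},\alpha)$ is common given $G>g$ as well as given $G=g$. Bayes' rule proves (c).
\end{proof}

\subsection{A benchmark family}\label{sec:bench}

The three negative results use one construction. Let $\varphi$ be the standard normal density. Let $Y_0,\alpha,\delta_0^\circ$ and all $U_t,\varepsilon_j$ be independent standard normal. Set $\rho_Y=1/2$, $\delta_j^\circ=\delta_{j-1}^\circ/2+\varepsilon_j$, and $\gamma_t=0$ for $t<t_0$. With $H=Y_{0:t_0-1}$, Gaussian updating gives
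\[
\alpha=m(H)+v\zeta,\qquad m(H)=\frac1{t_0}\sum_{t=1}^{t_0-1}X_t,\qquad v=t_0^{-1/2},
\]
where $\zeta$ is standard normal and independent of $H$.

Choose a function $k:\mathbb R\to[0,1]$ and constants $a_0,a_1$. A unit adopts at $t_0$ with probability $k(\zeta)$, using an independent randomization, and otherwise never adopts. Let $D$ indicate adoption. The rule is admissible because $\zeta$ is a function of $(\alpha,U_{1:t_0-1})$. Set $\gamma_t=-va_0$ for $t\ge t_0$ and $\delta_j=v(a_0-a_1)+\delta_j^\circ$. For $t\ge t_0$,
\[
X_t=m(H)+vZ+D\delta_{t-t_0}^\circ+U_t,\qquad Z=\zeta-a_D .
\]
The data are thus a fixed function of $(D,Z)$ and of independent variables whose law does not depend on $(k,a_0,a_1)$. Total variation and Hellinger distances between laws of the data are bounded by those between laws of $(D,Z)$. The subdensities of $Z$ on $\{D=1\}$ and $\{D=0\}$ are
\begin{equation}\label{eq:sub}
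f_1(z)=(k\varphi)(z+a_1),\qquad f_0(z)=\big((1-k)\varphi\big)(z+a_0).
\end{equation}
Moreover,
\begin{equation}\label{eq:benchatt}
\ATT(t_0,t)=\bar v\,(a_0-a_1),\qquad\bar v=v\sum_{l=0}^{t-t_0}2^{-l}.
\end{equation}
Because $D$ is independent of $H$ and $U_{t_0-1}=X_{t_0-1}-m(H)-v\zeta$,
\begin{equation}\label{eq:benchd}
z_{t_0}=0,\qquad d_{t_0}=-v\big(\E[\zeta\mid D=1]-\E[\zeta\mid D=0]\big).
\end{equation}
For $M$ large enough, all such structures with $|a_0|,|a_1|\le2$ and $\E D\in[1/4,3/4]$ belong to $\mathcal P_{\mathcal N}$.

\begin{proof}[Proof of Proposition \ref{prop:unit}]
For $|\eta|\le1$, define $k$ by $(1-k(x))\varphi(x)=\varphi(|x-\eta|+1)$. This gives $0\le k\le1$, since $|x-\eta|+1\ge|x|$. The share $h=\E D\in(0,1)$ does not depend on $\eta$. Take $a_0=\eta$, and replace the effects by $\delta_j=v\eta-\alpha$ for all $j$. They satisfy \eqref{eq:AR} with coefficient one and zero innovations.

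For $t\ge t_0$, treated units have $X_t=U_t$. Untreated units have $X_t=m(H)+vZ+U_t$, where $Z$ has subdensity $\varphi(|z|+1)$. The law of the data is therefore free of $\eta$. But $\E[\zeta(1-D)]=\eta(1-h)$, so $\E[\alpha\mid D=1]=-v\eta(1-h)/h$ and $\ATT(t_0,t_0)=v\eta/h$.
\end{proof}

\subsection{Confidence sets}

In this and the next subsection, stochastic orders are uniform over the relevant class. Constants $c,C$ do not depend on $N$ or on the structure.

\begin{lemma}\label{lem:unif}
Under Assumption \ref{as:est}, formula \eqref{eq:rho} gives the common parameters, and all Step 1 estimates of these parameters, of the $h_g$, and of $\beta$ have error $O_P(N^{-1/2})$. Each $\widehat s_l$ is $O_P(1)$. For every $x>0$ and either choice of sign,
\[
\limsup_N\sup_{P\in\mathcal P}P\big(\pm\sqrt N(\widehat\beta_l-\beta_l)>x(\widehat s_l+\epsilon)\big)\le1-\Phi(x).
\]
\end{lemma}

\begin{proof}
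Both $Y_{0:3}$ and, within cohort $t_0$, $\delta_{0:3}$ satisfy the relations in \eqref{eq:cov} that involve dates up to $3$, with their own coefficient $\rho$ and constant innovation variance $\sigma^2$. Thus
\[
C_{13}=\rho C_{12},\qquad C_{23}-C_{12}=\rho(V_2-V_1),\qquad\sigma^2=\rho V_1-C_{12}.
\]
Substituting the last relation into the equation for $V_2$ gives
\[
(V_1-V_2)-2(1-\rho)C_{12}=(1-\rho)^2V_1\ge M^{-3}.
\]
Hence the denominator in \eqref{eq:rho} is bounded away from zero, and the formula holds.

Let $\mu$ collect the expectations of the monomials of degree at most two in $Y_{0:T}$, multiplied by the indicators of $\{G=g\}$, $g\in\G$, and of $\{G>\bar T\}$. Each parameter in the lemma is a composition of rational functions of $\mu$. On $\mathcal P$, $\mu$ is bounded and all denominators are bounded away from zero. These maps therefore have bounded first and second derivatives on a fixed neighborhood of $\{\mu(P):P\in\mathcal P\}$.

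The summands of $\widehat\mu$ have bounded third absolute moments. So $\widehat\mu-\mu=O_P(N^{-1/2})$, their sample covariance matrix is uniformly consistent, and the delta-method expansion has a uniformly negligible remainder. Along any sequence in $\mathcal P$, pass to a subsequence on which the variance of the linear term converges to some $s^2\ge0$. The Lindeberg--Feller theorem gives $\sqrt N(\widehat\beta_l-\beta_l)\Rightarrow\mathcal N(0,s^2)$, while $\widehat s_l\to s$ in probability. The final claim follows because $\epsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cs}]
\textbf{(a)} By Lemma \ref{lem:unif} and the union bound, $\beta\in\mathcal B_N$ with uniform asymptotic probability at least $1-a$. On that event, \eqref{eq:mom} shows that $x_s=d_s$ is feasible, so $\psi\in\mathcal C_N$.

\medskip\noindent\textbf{(b)} Let $e=\sup_{b\in\mathcal B_N}\|b-\beta\|$, which is $O_P(N^{-1/2})$. Work on the event $e\le1$. The quantities $\beta$, $d_s$, and $\kappa$ are bounded on $\mathcal P$. Every feasible $x_s$ satisfies
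\[
|x_s^2-d_s^2|\le e,\qquad|x_s-d_s|\,\|z_s\|\le(1+|x_s|)e\le Ce .
\]
The first inequality gives $\big||x_s|-|d_s|\big|\le\min\{\sqrt e,e/|d_s|\}$. At least one of $|d_s|$ and $\|z_s\|$ is $\kappa/2$ or more. So $x_s$ lies within $C\min\{\sqrt e,e/\kappa\}$ of $d_s$ or of $-d_s$. It follows that $\mathcal C_N$ is covered by $2^{|\G|}$ intervals, each of length at most $C(e+\min\{\sqrt e,e/\kappa\})$. Since $\kappa$ is bounded, this is $O_P(r_N(\kappa))$.

\medskip\noindent\textbf{(c)} For $0\le\eta\le2$, let $P^\eta$ be the benchmark structure with $k(x)=(1+\tanh\eta x)/2$, $a_1=\eta$, and $a_0=-\eta$. Then $\E D=1/2$ and $\psi(P^\eta)=-2\bar v\eta$. By \eqref{eq:benchd} and Gaussian integration by parts,
\[
\kappa(P^\eta)=2v\,\E[\zeta\tanh\eta\zeta]=2v\eta\,\E[\cosh^{-2}\eta\zeta].
\]
This is continuous and strictly increasing in $\eta$, vanishes at zero, and is at least $c\eta$ on $[0,1]$. Reindex the structures with $\eta\in[0,1]$ by $\kappa$ to obtain $P_\kappa$. Then $r_N(\eta)\ge c\,r_N(\kappa(P^\eta))$.

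By \eqref{eq:sub}, $f_1(z)=f^\eta(z)/2$ and $f_0(z)=f^\eta(-z)/2$, where
\[
f^\eta(z)=\frac{\varphi(z)\,e^{\eta^2/2}}{\cosh(\eta z+\eta^2)}\le e^2\varphi(z).
\]
Using $|\tanh x|\le|x|$,
\[
|\partial_\eta\log f^\eta(z)|=\big|\eta-(z+2\eta)\tanh(\eta z+\eta^2)\big|\le\eta\,[1+(|z|+4)^2].
\]
Thus $\|\partial_\eta\sqrt{f^\eta}\|_2\le C\eta$, and $\|\sqrt{f^{\eta'}}-\sqrt{f^\eta}\|_2\le C(\eta'^2-\eta^2)$ for $\eta\le\eta'\le2$. The total variation distance between the corresponding samples of size $N$ is at most $C\sqrt N(\eta'^2-\eta^2)$.

Let $\eta\le1$ and $\eta\le\eta'\le\eta+c_1r_N(\eta)$, with $c_1\le1$. Then $\eta'^2-\eta^2\le3c_1/\sqrt N$. Choose $c_1$ so that the total variation distance is at most $(1-a)/4$. For large $N$, the coverage of $\mathcal C_N'$ is at least $3(1-a)/4$ throughout $\mathcal P$. Hence
\[
P^\eta\big(\psi(P^{\eta'})\in\mathcal C_N'\big)\ge(1-a)/2 .
\]
As $\eta'$ varies, $\psi(P^{\eta'})$ fills an interval $I$ of length $2\bar vc_1r_N(\eta)$. By Fubini's theorem, as in Pratt (1961), the fraction $|\mathcal C_N'\cap I|/|I|$ has mean at least $(1-a)/2$ under $P^\eta$. Since it lies in $[0,1]$, it is at least $(1-a)/4$ with probability at least $(1-a)/4$.
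\end{proof}

\subsection{Point estimation}

\begin{proof}[Proof of Theorem \ref{thm:point}]
\textbf{Step 1: Recovering the sign.}
I show that, for a large constant $C_0$, the sign of $\widehat d_g$ is correct with probability tending to one, uniformly over structures with $|d_g|\ge C_0/\sqrt{\log N}$.

Let $\omega=\pi/|d_g|$. The $\varsigma_k^2$ are bounded, so $C_0$ can be chosen to ensure $\exp(\varsigma_k^2\omega^2/2)\le N^{1/8}$ for $k=0,1$. Since $\widehat Q_g-d_g^2=O_P(N^{-1/2})$,
\[
\widehat\omega-\omega=O_P(N^{-1/2}\log^{3/2}N),\qquad
\widehat\varsigma_k^2\widehat\omega^2-\varsigma_k^2\omega^2=O_P(N^{-1/2}\log^2N).
\]
The empirical characteristic function of $R_g-\E_kR_g$ in group $k$, at the nonrandom point $\omega$, has error $O_P(N^{-1/2})$ by Chebyshev's inequality. The mean absolute difference between the estimated and true centered residuals is $O_P(N^{-1/2})$, because they are affine in $Y_{0:T}$ with coefficients estimated at that rate. Using $|e^{\ii x}-e^{\ii y}|\le|x-y|$ to pass to the estimated residuals and frequency, we obtain
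\[
\widehat\chi_k-\chi_k(\omega)=O_P(N^{-3/8}\log^2N).
\]
By \eqref{eq:sign}, the imaginary part of $(1-h_g)\chi_0(\omega)-h_g\chi_1(\omega)$ is
\[
\sgn(d_g)\sin(\pi h_g)\exp(-\sigma_U^2\omega^2/2).
\]
Its modulus is at least $cN^{-1/8}$, which dominates the estimation error. This proves the claim.

\medskip\noindent\textbf{Step 2: Parts (a) and (b).}
We always have $\big|\max\{\widehat Q_g,0\}^{1/2}-|d_g|\big|\le|\widehat Q_g-Q_g|^{1/2}=O_P(N^{-1/4})$. If $|d_g|\ge C_0/\sqrt{\log N}$, Step 1 gives $\widehat d_g-d_g=O_P(N^{-1/4})$. Otherwise $|\widehat d_g-d_g|\le2|d_g|+O_P(N^{-1/4})$. Together with $\widehat\ell-\ell=O_P(N^{-1/2})$, this proves (b).

For a fixed structure, each $d_g$ is zero or eventually exceeds the threshold in modulus. This gives the rate in (a). If no $d_g$ is zero, then with probability tending to one,
\[
\widehat\psi=\widehat\ell_0+\sum_s\widehat\ell_s\sgn(d_s)\widehat Q_s^{1/2}.
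\]
This is a smooth function of sample moments near their population values, and the delta method applies.

\medskip\noindent\textbf{Step 3: Part (c).}
The idea is to split the normal density into two pieces that are almost exact translates of each other. For $0<\eta\le1$, define
\[
f(x)=\sum_{j\ge0}(-1)^j\varphi(x-j\eta)\quad(x\le0),\qquad
f(x)=\sum_{j\ge1}(-1)^{j-1}\varphi(x+j\eta)\quad(x>0).
\]
Both series alternate with decreasing terms, so $0\le f\le\varphi$. By cancellation, $f(x)+f(x-\eta)=\varphi(x)$ for $x\notin(0,\eta]$. For $x\in(0,\eta]$, Poisson summation gives
\[
\varphi(x)-f(x)-f(x-\eta)=\sum_{j\in\mathbb Z}(-1)^j\varphi(x+j\eta)
=\frac1\eta\sum_{l\ \mathrm{odd}}e^{-\pi^2l^2/(2\eta^2)}\,e^{\ii\pi lx/\eta}.
\]
Let $\bar f(z)=(\varphi-f)(z+\eta)$. Integrating over $(0,\eta]$ yields $\|f-\bar f\|_1\le3e^{-\pi^2/(2\eta^2)}$.

Consider two benchmark structures. The first has $k=f/\varphi$ and $(a_1,a_0)=(0,\eta)$. The second has $k=1-f/\varphi$ and $(a_1,a_0)=(\eta,0)$. By \eqref{eq:sub}, their pairs $(f_1,f_0)$ are $(f,\bar f)$ and $(\bar f,f)$. By \eqref{eq:benchatt}, their targets are $\bar v\eta$ and $-\bar v\eta$.

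Take $\eta=\pi/(2\sqrt{\log N})$, so that $\|f-\bar f\|_1\le3N^{-2}$ for large $N$. Since $\int f+\int\bar f=1$, both adoption shares tend to $1/2$, and both structures lie in $\mathcal P_{\mathcal N}$. The total variation distance between the two samples is at most $3/N$. No estimate can be within $\bar v\eta/2$ of both targets. Hence one of the two error probabilities is at least $(1-3/N)/2$.
\end{proof}

\subsection{Extensions}

\begin{proof}[Proof of Proposition \ref{prop:pop}]
Let $F$ be the law of $U_{1:t_1-1}$. It is identified by Steps 1 and 3 in the proof of Theorem \ref{thm:id}. Since $\Lambda$ is $\F_0$-measurable, $(\Lambda,U_{1:t_1-1})$ has law $\Pi\otimes F$.

Given $G=g\in\G$, Theorem \ref{thm:id}(b) with $t=g$ identifies the law of $(\Lambda,U_{1:g-1})$, because $U_s=X_s-\alpha-\gamma_s$ for $s<g$. The remaining shocks are independent of this vector and have identified laws. Summing over cohorts identifies the measure $\nu=q\cdot(\Pi\otimes F)$.

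Its first marginal is $\nu_1=q_1\Pi$, where $q_1=\int q\,dF$. The density of $\nu$ with respect to $\nu_1\otimes F$ is $q/q_1$. Also $\bar q=0$ wherever $q_1=0$. Therefore
\[
\Pi_*=\Big(\operatorname*{ess\,sup}_u\frac{d\nu}{d(\nu_1\otimes F)}\Big)\,\nu_1
\]
is identified. Since $\bar q\le1$, we have $\Pi_*\le\Pi$ in every structure consistent with the data. If $\Pi_*$ has mass one, then $\Pi=\Pi_*$ and $q=d\nu/d(\Pi\otimes F)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mds}]
Take two observationally equivalent structures. The relations \eqref{eq:cov} use only the martingale difference property, so $\rho_Y$ is common. Apply the product filter $w_{t_0}$ to both groups. Within each group, $B_{t_0}$ and $B_{T-2p}$ equal $\alpha$ plus constants plus noise terms. The two noise terms involve disjoint dates from $t_0$ on. Within each group they are therefore uncorrelated with each other, with $\alpha$, and with $X_s$ for $s<t_0$. Hence
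\[
\Var(\alpha\mid D)=\Cov(B_{t_0},B_{T-2p}\mid D),\qquad\Cov(\alpha,X_s\mid D)=\Cov(B_{t_0},X_s\mid D)
\]
are common. So are $\Var(\alpha)=\Cov(\alpha,X_s)=\Cov(X_1,X_2)$.

Write $\Gamma(A)=\E[A\mid D=1]-\E[A\mid D=0]$. By the law of total covariance, $\Gamma(\alpha)^2$ and $\Gamma(\alpha)\Gamma(X_s)$ are common. Thus $\Gamma(\alpha)$ is identified up to sign, and exactly if some $\Gamma(X_s)\ne0$. For $t\ge t_0$ we have $\tau(t_0,t)=\Gamma(X_t)-\Gamma(\alpha)$, which proves the result.
\end{proof}

\end{document}
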